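# A Short Regret Analysis for Online Markov Decision Processes under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent acts in a finite Markov decision process with known, uniformly mixing dynamics. An oblivious adversary changes the rewards at every step, and the agent sees only the rewards it collects. Neu, György, Szepesvári and Antos (2010) gave an algorithm for this problem with expected regret $\mathcal O(T^{2/3}(\ln T)^{1/3})$. We give a short, self-contained proof of their theorem for the same algorithm, assumptions and parameters. The proof rests on three elementary lemmas and uses no second-moment estimate. It halves the leading constant and, after retuning, also gives the rate $\mathcal O(\sqrt{T\ln T})$.

## 1 Introduction

In an online Markov decision process (MDP) with bandit feedback, the agent competes with the best stationary policy while observing one value of each reward function. Neu et al. (2010) run exponential weights in every state, using delayed importance-weighted estimates of the action values. Any analysis of this algorithm faces a circularity. The estimates are bounded when all states are likely to be visited, the states are likely to be visited when the policies move slowly, and the policies move slowly when the estimates are bounded.

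The original proof has eleven lemmas. Five of them bound value functions and their estimates, and one controls the movement of the policies through Hoeffding's lemma and Pinsker's inequality. The longest redoes the second-order analysis of Exp3 (Auer et al., 2002) for delayed, signed rewards.

We shorten the argument in three ways.

1. We shift the estimated action values so that their minimum in each state is zero. This leaves the algorithm unchanged and gives a one-sided inequality, (9) below, which controls both the ratios and the differences of successive policies.
2. We evaluate each estimate against the first policy that has already used it. The regret of these look-ahead policies telescopes. What remains is the movement of the policies, which has to be bounded anyway. This removes the second-order analysis.
3. We put the exploration into the comparator. One contraction estimate then handles exploration, the mixing of both trajectories, and the size of the values.

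The individual devices have precedents. The regret decomposition, the contraction argument and the identity (11) come from the full-information analysis of Even-Dar et al. (2009). Breaking the circularity by induction is due to Neu et al. (2010). The look-ahead bound is a form of the be-the-leader lemma (Kalai and Vempala, 2005). György and Joulani (2021) used the split into look-ahead regret and drift to simplify the analysis of delayed bandits, and Jin et al. (2022) used it in episodic MDPs. Additive and multiplicative drift bounds for delayed exponential weights appear in Cesa-Bianchi et al. (2016, Lemmas 1 and 2). Shifting rewards and smoothing the comparator are standard. Our contribution is the short proof obtained by combining these devices.

The closest later work is the journal version of the original paper (Neu et al., 2014). It refines the analysis, in particular the bound on the movement of the policies, to obtain regret of order $\sqrt T$ up to logarithmic factors. The square-root rate in Corollary 1 is therefore theirs; here it follows from the same argument by a substitution. Our lemma-by-lemma comparison is with the 2010 text only. Dick et al. (2014) take another route, through online linear optimization, but their bandit result concerns shortest-path problems. Recent analyses of policy optimization, such as that of Li and Tsuchiya (2026), concern episodic problems and different algorithms.

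Sections 2 and 3 give the model and the assumptions. Section 4 states the algorithm and the results, and Section 5 contains the analysis.

## 2 Problem definition

Let $\mathcal X$ be a finite state space and $\mathcal A$ a set of $K\ge2$ actions; with one action there is no regret. The agent knows the transition kernel $P(\cdot|x,a)$. Reward functions $r_1,r_2,\ldots:\mathcal X\times\mathcal A\to[0,1]$ are fixed in advance and hidden from it.

The first state $x_1$ has law $P_0$. At time $t$ the agent sees $x_t$, picks $a_t$, observes $r_t(x_t,a_t)$, and moves to $x_{t+1}\sim P(\cdot|x_t,a_t)$. We write $\mathcal F_t$ for the $\sigma$-field generated by $x_1,a_1,\ldots,x_t,a_t$.

A *policy* $\pi$ assigns a distribution $\pi(\cdot|x)$ on $\mathcal A$ to each state. Let $(x'_t,a'_t)$ be the trajectory of $\pi$ started from $P_0$, and put

$$R_T^\pi=\mathbb E\sum_{t=1}^T r_t(x'_t,a'_t),\qquad \hat R_T=\mathbb E\sum_{t=1}^T r_t(x_t,a_t).$$

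The *regret* is $\hat L_T=\sup_\pi R^\pi_T-\hat R_T$.

## 3 Assumptions

Let $P^\pi$ be the matrix with entries $P^\pi_{x,y}=\sum_a\pi(a|x)P(y|x,a)$, and treat distributions as row vectors. The following assumptions of Neu et al. (2010) are in force throughout.

**Assumption A1.** Each $P^\pi$ has exactly one stationary distribution, $\mu^\pi$.

**Assumption A2.** For some $\beta>0$, we have $\mu^\pi(x)\ge\beta$ for all $\pi$ and $x$.

**Assumption A3.** For some $\tau>0$, we have $\|(\nu-\nu')P^\pi\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$ for all policies $\pi$ and distributions $\nu,\nu'$.

## 4 Learning in online MDPs under bandit feedback

### 4.1 Preliminaries

For a function $f$ on $\mathcal X\times\mathcal A$, write

$$\langle\pi,f\rangle_x=\sum_a\pi(a|x)f(x,a),\qquad \rho^\pi(f)=\sum_x\mu^\pi(x)\langle\pi,f\rangle_x .$$

The bracket extends linearly to differences of policies.

The total variation distance is $d(\nu,\nu')=\frac12\|\nu-\nu'\|_1=\sum_i(\nu_i-\nu'_i)^+$. The last expression shows that

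$$\sum_i(\nu_i-\nu'_i)f_i\le d(\nu,\nu')\max_i f_i\qquad\text{whenever } f\ge0. \tag{1}$$

For policies we put $d(\pi,\pi')=\max_x d(\pi(\cdot|x),\pi'(\cdot|x))$. We abbreviate $C=2\tau+3$.

### 4.2 The algorithm

**Algorithm 1** (Neu et al., 2010). The parameters are an integer $N\ge1$, $\gamma\in(0,1)$ and $\eta\in(0,\gamma]$. Start with $w_1=\dots=w_{2N}\equiv1$. The weights define the policies

$$p_t(a|x)=\frac{w_t(x,a)}{\sum_b w_t(x,b)},\qquad \pi_t=(1-\gamma)p_t+\frac\gamma K .$$

At each time $t=1,\ldots,T$, draw $a_t\sim\pi_t(\cdot|x_t)$. If $t>N$, also do the following.

1. Compute
$$m_t=P(\cdot|x_{t-N},a_{t-N})\,P^{\pi_{t-N+1}}\cdots P^{\pi_{t-1}},\qquad \hat r_t(x,a)=\frac{r_t(x,a)}{m_t(x)\pi_t(a|x)}\ \text{ at }(x,a)=(x_t,a_t),$$
and set $\hat r_t=0$ at all other pairs.
2. Solve the Bellman equations
$$\hat q_t(x,a)=\hat r_t(x,a)-\rho^{\pi_t}(\hat r_t)+\sum_yP(y|x,a)\hat v_t(y),\qquad \hat v_t(x)=\langle\pi_t,\hat q_t\rangle_x. \tag{2}$$
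3. Set $w_{t+N}=w_{t+N-1}\,e^{\eta\hat q_t}$ pointwise.

The solution of (2) is unique up to an additive constant, which does not affect the policies (see the proof of Lemma 2). The algorithm defines $\pi_t$ for all $t\le T+N$, although the last $N$ policies are never played.

Because of the delay in step 3, the policies $\pi_1,\ldots,\pi_t$ are $\mathcal F_{t-N}$-measurable. Given $\mathcal F_{t-N}$, the agent therefore follows a fixed sequence of policies up to time $t$, and $(x_t,a_t)$ has law $m_t(x)\pi_t(a|x)$. Hence $m_t(x_t)>0$ almost surely, and

$$\mathbb E[\hat r_t(x,a)\mid\mathcal F_{t-N}]=r_t(x,a)\,\mathbb I\{m_t(x)>0\}. \tag{3}$$

### 4.3 Main result

The following is Theorem 1 of Neu et al. (2010). As there, constants in asymptotic notation may depend on $\tau$, $\beta$ and $K$.

**Theorem 1.** *Put $M=(2\tau+4)\tau K\ln T+(3\tau+1)^2$, and run Algorithm 1 with $N=\lceil\tau\ln T\rceil$,*

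$$\eta=T^{-2/3}(\ln K)^{2/3}\left(\frac{(4\tau+8)M}{\beta}\right)^{-1/3},\qquad \gamma=T^{-1/3}(2\tau+4)^{-2/3}\left(\frac{2M\ln K}{\beta}\right)^{1/3}.$$

*Then*

$$\hat L_T\le 3U+\mathcal O(T^{1/3}),\qquad\text{where}\quad U=T^{2/3}\left(\frac{(4\tau+8)M\ln K}{\beta}\right)^{1/3}.$$

We deduce it from a bound for general parameters.

**Theorem 2.** *Let $\delta=4CN\eta/\beta$ and $\varepsilon=e^{-(N-1)/\tau}$, and suppose that*

$$K\delta\le\gamma\qquad\text{and}\qquad \varepsilon+(\tau+1)\delta\le\beta/2. \tag{4}$$

*Then Algorithm 1 satisfies*

$$\hat L_T\le\frac{\ln K}{\eta}+N+T\Big((\tau+2)\gamma+(3\tau+4)K\delta+2\varepsilon\Big).$$

*Proof of Theorem 1.* The given parameters satisfy $(\ln K)/\eta=U$ and $(\tau+2)\gamma T=U/2$. Moreover,

$$\gamma=\Theta\big((\ln T/T)^{1/3}\big),\qquad \delta=\Theta\big((\ln T/T)^{2/3}\big),\qquad \varepsilon\le e^{1/\tau}/T .$$

So (4) holds for large $T$, and Theorem 2 gives

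$$\hat L_T\le\tfrac32U+\mathcal O\big(T^{1/3}(\ln T)^{2/3}\big).$$

This is at most $3U$ for all $T\ge T_0(\tau,\beta,K)$. For smaller $T$, any agent has regret at most $T_0$. ∎

**Corollary 1.** *Let $N=1+\lceil\tau\ln T\rceil$, $\gamma=\sqrt{2NK\ln K/(\beta T)}$ and $\eta=\beta\gamma/(4CNK)$. If $T$ is large enough that $\gamma<1$ and $1/T+(\tau+1)\gamma/K\le\beta/2$, then*

$$\hat L_T\le(8\tau+12)\sqrt{\frac{2TNK\ln K}{\beta}}+N+2 .$$

*Proof.* Apply Theorem 2 with $K\delta=\gamma$, $\varepsilon\le1/T$ and $(\ln K)/\eta=2C\gamma T$. ∎

To prove Theorem 2 we may assume $T>N$. Fix a policy $\pi$, and give it the same exploration as the agent:

$$\sigma=(1-\gamma)\pi+\gamma/K .$$

The first $N$ steps cost at most $N$, so

$$R^\pi_T-\hat R_T\le N+\sum_{t=N+1}^T\mathbb E\Big[\big(r_t(x'_t,a'_t)-\rho^\sigma(r_t)\big)+\big(\rho^\sigma(r_t)-\rho^{\pi_t}(r_t)\big)+\big(\rho^{\pi_t}(r_t)-r_t(x_t,a_t)\big)\Big]. \tag{5}$$

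Theorem 2 follows by inserting the next two propositions into (5) and using $CK+\tau+1\le(3\tau+4)K$.

**Proposition 1.** *Under (4),*

$$\sum_{t=N+1}^T\mathbb E\big[\rho^\sigma(r_t)-\rho^{\pi_t}(r_t)\big]\le\frac{\ln K}{\eta}+CK\delta T .$$

**Proposition 2.** *Under (4), for $N<t\le T$,*

$$\mathbb E\big[r_t(x'_t,a'_t)-\rho^\sigma(r_t)\big]\le\varepsilon+(\tau+2)\gamma,\qquad \mathbb E\big[\rho^{\pi_t}(r_t)-r_t(x_t,a_t)\big]\le\varepsilon+(\tau+1)\delta .$$

## 5 Analysis

### 5.1 General tools

The first lemma is the only direct use of the mixing assumption.

**Lemma 1.** *Let $\phi,\phi_1,\ldots,\phi_n$ be policies with $d(\phi_i,\phi)\le c$ for all $i$. Then, for every distribution $\nu$,*

$$d(\nu P^{\phi_1}\cdots P^{\phi_n},\mu^\phi)\le e^{-n/\tau}+(\tau+1)c .$$

*Proof.* For any distribution $\nu'$, the triangle inequality and Assumption A3 give

$$d(\nu'P^{\phi_i},\mu^\phi)\le d(\nu'P^{\phi_i},\nu'P^\phi)+d(\nu'P^\phi,\mu^\phi P^\phi)\le c+e^{-1/\tau}d(\nu',\mu^\phi).$$

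Iterate, using $d\le1$ and $\sum_{k\ge0}e^{-k/\tau}\le\tau+1$. ∎

Define the shifted estimates

$$g_t(x,a)=\hat q_t(x,a)-\min_b\hat q_t(x,b)\ge0\quad (t>N),\qquad g_t=0\quad(t\le N).$$

We need two bounds on them.

**Lemma 2.** *For $N<t\le T$ and every state $x$,*

$$\langle\pi_t,g_t\rangle_x\le\frac{C}{m_t(x_t)},\qquad \mathbb E\max_a g_t(x,a)\le CK .$$

*Proof.* Put $f(y)=\langle\pi_t,\hat r_t\rangle_y$. Equations (2) reduce to $\hat v_t=f-\mu^{\pi_t}f+P^{\pi_t}\hat v_t$. By Lemma 1 with $c=0$, the rows of $(P^{\pi_t})^n$ converge geometrically to $\mu^{\pi_t}$. The solutions are therefore $\sum_{n\ge0}\big((P^{\pi_t})^nf-\mu^{\pi_t}f\big)$ plus a constant. So, up to a constant, $\hat q_t$ equals

$$h(x,a)=\hat r_t(x,a)+\sum_y z_{x,a}(y)f(y),\qquad z_{x,a}=\sum_{n\ge0}\big(P(\cdot|x,a)(P^{\pi_t})^n-\mu^{\pi_t}\big). \tag{6}$$

Lemma 1 gives $\|z_{x,a}\|_1\le2(\tau+1)$. The entries of $z_{x,a}$ sum to zero, so each has absolute value at most $\tau+1$.

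The function $f$ vanishes outside $x_t$, and $0\le f(x_t)\le1/m_t(x_t)$. Since $\hat r_t\ge0$, (6) yields

$$g_t(x,a)\le\hat r_t(x,a)+\frac{2(\tau+1)}{m_t(x_t)}.$$

Averaging over $a\sim\pi_t(\cdot|x)$ proves the first bound.

Given $\mathcal F_{t-N}$, the vector $z_{x,a}$ is fixed, and by (3) the nonnegative variables $\hat r_t(x,a)$ and $f(y)$ have mean at most $1$. Hence $\mathbb E|h(x,a)|\le1+2(\tau+1)=C$. The second bound follows from $\max_a g_t(x,a)\le\sum_a|h(x,a)|$. ∎

In terms of $g_t$, the update of the algorithm for $1\le t\le T$ reads

$$p_{t+N}(a|x)=\frac{p_{t+N-1}(a|x)\,e^{\eta g_t(x,a)}}{Z_t(x)}, \tag{7}$$

where the normalizer satisfies $Z_t(x)\ge1$ because $g_t\ge0$. We can now resolve the circularity.

**Lemma 3.** *Under (4), for $N<t\le T$,*

$$d(m_t,\mu^{\pi_t})\le\varepsilon+(\tau+1)\delta,\qquad \min_x m_t(x)\ge\frac\beta2,\qquad d(\pi_{t+N},\pi_{t+N-1})\le\frac\delta N. \tag{8}$$

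*Proof.* We argue by induction, assuming (8) at all times strictly between $N$ and $t$. Since $\pi_1=\dots=\pi_{2N}$, consecutive policies up to $\pi_{t+N-1}$ are then within $\delta/N$ of each other. Thus the $N-1$ policies in the definition of $m_t$ are within $\delta$ of $\pi_t$, and Lemma 1 gives the first claim. The second follows from the first, (4) and Assumption A2.

Lemma 2 now shows that $\eta\langle\pi_s,g_s\rangle_x\le2C\eta/\beta=\delta/(2N)$ for all $s\le t$ and all $x$. As $\pi_s\ge\gamma/K\ge\delta$ and $g_s\ge0$, this forces $\eta g_s\le1/(2N)$ pointwise.

By (7), $Z_s\ge1$ and $e^{\eta g_s}\ge1$, we have pointwise

$$\pi_{s+N}\le e^{\eta g_s}\,\pi_{s+N-1}. \tag{9}$$

Chaining (9) over $s=t-N+1,\ldots,t$ gives $\pi_{t+N}\le e^{1/2}\pi_t\le2\pi_t$. Using (9) once more,

$$\pi_{t+N}-\pi_{t+N-1}\le(1-e^{-\eta g_t})\,\pi_{t+N}\le2\eta\,g_t\,\pi_t .$$

The right-hand side is nonnegative, and in each state its sum over the actions is at most $\delta/N$. This proves the third claim. ∎

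### 5.2 Proof of Proposition 1

Fix a state $x$. By (7), $\eta g_t(x,\cdot)$ differs from $\ln(p_{t+N}/p_{t+N-1})(\cdot|x)$ by a constant. Since relative entropy is nonnegative,

$$\eta\langle\pi-p_{t+N},g_t\rangle_x=\Big\langle\pi-p_{t+N},\ln\frac{p_{t+N}}{p_{t+N-1}}\Big\rangle_x\le\Big\langle\pi,\ln\frac{p_{t+N}}{p_{t+N-1}}\Big\rangle_x .$$

Summed over $t=N+1,\ldots,T$, the right-hand side telescopes to $\langle\pi,\ln(Kp_{T+N})\rangle_x\le\ln K$.

Lemma 3 gives $d(\pi_{t+N},\pi_t)\le\delta$, so (1) and Lemma 2 yield

$$\mathbb E\langle\pi_{t+N}-\pi_t,g_t\rangle_x\le\delta\,\mathbb E\max_a g_t(x,a)\le CK\delta .$$

Since $\sigma-\pi_t=(1-\gamma)(\pi-p_{t+N})+(\pi_{t+N}-\pi_t)$, these two bounds give

$$\sum_{t=N+1}^T\mathbb E\langle\sigma-\pi_t,g_t\rangle_x\le\frac{\ln K}{\eta}+CK\delta T. \tag{10}$$

Next, average the first equation of (2) with the weights $\mu^\sigma(x)\sigma(a|x)$. Because $\mu^\sigma P^\sigma=\mu^\sigma$, the result is

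$$\rho^\sigma(\hat r_t)-\rho^{\pi_t}(\hat r_t)=\sum_x\mu^\sigma(x)\langle\sigma-\pi_t,\hat q_t\rangle_x=\sum_x\mu^\sigma(x)\langle\sigma-\pi_t,g_t\rangle_x. \tag{11}$$

Lemma 3 gives $m_t>0$, and $\pi_t$ is $\mathcal F_{t-N}$-measurable. By (3), the left-hand side of (11) therefore has expectation $\mathbb E[\rho^\sigma(r_t)-\rho^{\pi_t}(r_t)]$. Averaging (10) over $x\sim\mu^\sigma$ completes the proof. ∎

### 5.3 Proof of Proposition 2

The state $x'_t$ has law $\nu=P_0(P^\pi)^{t-1}$. Since $d(\pi,\sigma)\le\gamma$ and $t>N$, Lemma 1 gives $d(\nu,\mu^\sigma)\le\varepsilon+(\tau+1)\gamma$. By (1),

$$\mathbb E\,r_t(x'_t,a'_t)-\rho^\sigma(r_t)=\sum_x\big(\nu(x)-\mu^\sigma(x)\big)\langle\pi,r_t\rangle_x+\sum_x\mu^\sigma(x)\langle\pi-\sigma,r_t\rangle_x\le\varepsilon+(\tau+2)\gamma .$$

For the agent, (1) and Lemma 3 give

$$\mathbb E\big[\rho^{\pi_t}(r_t)-r_t(x_t,a_t)\,\big|\,\mathcal F_{t-N}\big]=\sum_x\big(\mu^{\pi_t}(x)-m_t(x)\big)\langle\pi_t,r_t\rangle_x\le\varepsilon+(\tau+1)\delta .$$

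Taking expectations finishes the proof. ∎

*Remark.* The proof of Lemma 8 in Neu et al. (2010) bounds the reward estimates by $2/(\gamma\beta)$. The algorithm guarantees only $\pi_t\ge\gamma/K$, which gives $2K/(\gamma\beta)$. The argument above uses only $\pi_t\ge\gamma/K$, so it confirms their theorem with its stated dependence on $K$.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Cesa-Bianchi, N., Gentile, C., Mansour, Y., and Minora, A. (2016). Delay and cooperation in nonstochastic bandits. In *COLT*. arXiv:1602.04741.

Dick, T., György, A., and Szepesvári, C. (2014). Online learning in Markov decision processes with changing cost sequences. In *ICML*, PMLR 32(1):512–520.

Even-Dar, E., Kakade, S. M., and Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736.

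György, A. and Joulani, P. (2021). Adapting to delays and data in adversarial multi-armed bandits. In *ICML*. arXiv:2010.06022.

Jin, T., Lancewicki, T., Luo, H., Mansour, Y., and Rosenberg, A. (2022). Near-optimal regret for adversarial MDP with delayed bandit feedback. In *NeurIPS*. arXiv:2201.13172.

Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307.

Li, M. and Tsuchiya, T. (2026). Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362.

Neu, G., György, A., Szepesvári, C., and Antos, A. (2010). Online Markov decision processes under bandit feedback. In *Advances in Neural Information Processing Systems 23*, pages 1804–1812. Lemma numbers refer to the extended version with full proofs.

Neu, G., György, A., Szepesvári, C., and Antos, A. (2014). Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control*, 59(3):676–691.
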